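\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}

\title{Counting Change-Points without a Mixing Rate\\ via a Block Ball Detection Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Procedures that count the change-points of a dependent sequence usually rely on a rate at which the dependence decays. We show when such a rate can be dispensed with. The data take values in a separable metric space and consist of stationary ergodic segments, whose laws come from a fixed, unknown finite set. Adjacent segments may differ in any finite-dimensional distribution. We apply the Ball detection function of Wang et al.\ (2018) to summaries of slowly growing blocks and compare it with the constant $1/16$. Suppose the segments are strongly mixing, however slowly, and their lengths exceed a known fraction of the sample size. Then the estimated number of change-points is correct with probability tending to one. If the segments are cut from fixed stationary paths, it is almost surely correct for all large samples. With neither mixing nor a known fraction, proportionally spaced changes are still counted consistently outside a set of sample sizes whose logarithmic measure can be made to grow as slowly as desired. In both results each location error is bounded in probability. If either mixing or the known fraction is dropped, no estimator can always keep that logarithmic measure finite. The main tool is a uniform strong law over a growing family of functions, valid for every stationary strongly mixing sequence.
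\end{abstract}

\noindent\textbf{Keywords}: Ball divergence; Number of change-points; Non-Euclidean data; Strong mixing; Ergodic stationary sequence.

\section{Introduction}

Inference for time series starts from stretches of data that can be treated as stationary, so a first question about a long record is how many such stretches it contains. Dependence makes the question hard, because a stationary sequence with long excursions can imitate a change. The usual remedy is to assume that the dependence decays at some rate and to justify a threshold from that rate. Such an assumption is difficult to check.

Several nonparametric methods are available for multivariate data and random objects. For independent observations, Matteson and James (2014) use the energy distance, and Dubey and Zheng (2023) use distance profiles. Wang, Zhang, Pan, Chen and Zhang (2018) introduced the Ball detection function. Their main result (Section 3.3 there) is the consistency of the estimated number and locations of changes in the marginal distribution. It assumes absolute regularity with $\beta(l)=O(l^{-1-r})$, $r>0$, and uses a bootstrap test whose level tends to zero. To identify a change, it needs a finite-dimensional Banach space or a law with full support. More recently, Zhang, Zhu and Shao (2026) proved consistency for marginal changes in metric spaces of strong negative type, under $\rho$-mixing together with moment and summability conditions. McGonigle and Cho (2025) detect changes in lagged joint distributions of Euclidean data, again under a quantitative dependence condition.

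A second line of work assumes only that the segments are stationary and ergodic. The changes can then be located if their number is given (Ryabko and Ryabko, 2010; Khaleghi and Ryabko, 2016). They can be counted if the number of distinct segment laws is given (Khaleghi and Ryabko, 2014). The need for such information comes from a theorem of Ryabko (2010): no procedure decides consistently whether two stationary ergodic samples have the same law.

We show that neither a mixing rate nor one of these numbers is needed. We replace each observation by a summary of the block that starts there. Summaries from different regimes form separate clusters, so their Ball divergence exceeds an absolute constant, however small the change. The threshold therefore need not tend to zero. It is enough that the noise vanish, at any speed. For segment laws from a fixed finite set, in any separable metric space and for any change in the law of the process, we obtain three results.
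\begin{enumerate}
\item Under strong mixing with no rate, and given a lower bound $aT$ on the segment lengths in a sample of size $T$, the number of change-points is estimated consistently. The convergence is almost sure when the segments are cut from fixed stationary paths (Theorem \ref{main}).
\item Under ergodicity alone, and with $a$ unknown, consistency holds outside a set of sample sizes whose logarithmic measure can be made to grow arbitrarily slowly (Theorem \ref{ergodic}).
\item If either mixing or the knowledge of $a$ is dropped, no estimator always has an exceptional set of finite logarithmic measure (Theorem \ref{lower}).
\end{enumerate}
In the first two results each location is estimated with error $O_P(1)$. For comparison with Wang et al.\ (2018), we also treat a growing number of changes under polynomial mixing. We do not treat changes whose size shrinks with $T$.

Several ingredients come from earlier work. The block summaries are a version of the distributional distance used by Ryabko and Ryabko (2010). Uniform laws of large numbers under absolute regularity with no rate are due to Nobel and Dembo (1993) and Marton and Shields (1994). The latter treat growing blocks over a finite alphabet, which implicitly gives a consistent two-sample test in that setting. The sums over scales that we use are square functions in the sense of Jones, Ostrovskii and Rosenblatt (1996). Our lower bound follows the diagonal strategy of Ryabko (2010). The step that we believe to be new is Theorem \ref{ulln}, which needs only strong mixing.

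Section 2 defines the block Ball detection function and studies it on a stationary sequence. Section 3 presents the algorithm, its consistency and the lower bounds. Section 4 concludes, and the proofs are in the Appendix.

\section{Change-point Detection in Dependent Sequences}

\subsection{Review of Ball Divergence}

Let $\bar B(x,s)$ denote a closed ball in a separable metric space with metric $\rho$. The following version of the Ball divergence of Pan et al.\ (2018) is due to Wang et al.\ (2018).

\begin{definition}
For Borel probabilities $\mu,\nu$ and $\theta\in[0,1]$, put $\omega=\theta\mu+(1-\theta)\nu$ and
\[
D_\theta(\mu,\nu)=\iint[\mu-\nu]^2\big(\bar B(x,\rho(x,y))\big)\,\omega(dx)\,\omega(dy).
\]
\end{definition}

The Ball detection function of a sample $Z_1,\dots,Z_T$ is
\[
V(M,T)=\frac{M(T-M)}{T}\,D_{M/T}(\hat\mu,\hat\nu),
\]
where $\hat\mu$ and $\hat\nu$ are the empirical measures of the first $M$ and the last $T-M$ observations. We do not need $D_\theta$ to separate all pairs of measures. We need only the following bound, which does not depend on the scale $\delta$.

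\begin{lemma}\label{cluster}
Let $\delta>0$ and $\rho(u,v)\ge5\delta$. If $\mu(\bar B(u,\delta))\ge29/30$ and $\nu(\bar B(v,\delta))\ge29/30$, then $D_{1/2}(\mu,\nu)\ge2/25>1/16$.
\end{lemma}

\subsection{Block Summaries}

Let the observations lie in a separable metric space $\mathrm A$. Consider the finite intersections of the sets $\{x\in\mathrm A^{\mathbb N}:x_t\in\bar B(z,s)\}$, where $t\ge1$, $z$ runs over a countable dense set and $s>0$ is rational. List their indicators as $f_1,f_2,\dots$, inserting zero functions so that $f_r$ depends only on the first $r$ coordinates. For the law $P$ of a stationary sequence $(X_t)_{t\in\mathbb Z}$, put
\[
u_P=\big(2^{-r}Ef_r(X_1,X_2,\dots)\big)_{r\ge1}.
\]
This is a point of the Hilbert space of square-summable sequences, whose norm we write $\|\cdot\|$. The listed sets form a $\pi$-system that generates the product $\sigma$-field. Hence $u_P\ne u_Q$ whenever $P\ne Q$.

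\begin{definition}
For a block length $\ell$, put
\[
\Phi_t=\big(2^{-r}f_r(Z_t,Z_{t+1},\dots)\,I(r\le\ell)\big)_{r\ge1},\qquad
Y_t=\frac1\ell\sum_{s=t}^{t+\ell-1}\Phi_s .
\]
\end{definition}

The block summary $Y_t$ depends only on $Z_t,\dots,Z_{t+2\ell-2}$. It takes values in a fixed set $\mathcal Y_\ell$ with $(\ell+1)^\ell$ elements. Let $\mathcal B_\ell$ be the family of balls $\bar B(x,\|x-y\|)$ with $x,y\in\mathcal Y_\ell$. Then $|\mathcal B_\ell|\le(\ell+1)^{2\ell}$.

\subsection{Block Ball Detection Function in Sample}

Throughout, $\ell=\ell_T$ is a nondecreasing sequence of positive integers tending to infinity, and $h=h_T\ge4\ell$ is an integer. Inequalities between such sequences are required only for large $T$.

Divide time into the cells $I_i=\{(i-1)h+1,\dots,ih\}$, $1\le i\le K=\lfloor T/h\rfloor$. Let $I_i'$ consist of the first $n=h-2\ell$ points of $I_i$, so that $n\ge h/2$. Let $\hat\mu_i$ be the empirical measure of $(Y_t)_{t\in I_i'}$. It depends only on the observations in $I_i$. The \emph{block Ball detection function} is
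\[
W_i=D_{1/2}(\hat\mu_{i-1},\hat\mu_{i+1}),\qquad 2\le i\le K-1 .
\]
It equals $2V(n,2n)/n$, computed from the summaries in the two neighbours of cell $i$.

For a stationary sequence $X$, let $S$ be the shift and $\F_s^t=\sigma(X_u:s\le u\le t)$. Put
\[
\alpha(l)=\sup|\Pr(G\cap H)-\Pr(G)\Pr(H)|,\qquad
\beta(l)=\sup\sum_{i,j}|\Pr(G_i\cap H_j)-\Pr(G_i)\Pr(H_j)|.
\]
The first supremum is over $G\in\F_{-\infty}^0$ and $H\in\F_l^\infty$. The second is over finite partitions measurable with respect to these two $\sigma$-fields. The sequence is \emph{strongly mixing} if $\alpha(l)\to0$ and \emph{absolutely regular} if $\beta(l)\to0$. Absolute regularity implies strong mixing, which implies ergodicity.

The next theorem is the main tool. The number of functions that it controls does not depend on the process.

\begin{theorem}\label{ulln}
Let $X$ be stationary and strongly mixing. For $r\ge1$, let $\phi_r$ be $\F_1^r$-measurable, with $|\phi_r|\le1$ and $E\phi_r=0$. Then
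\[
\max_{r\le(\log T)^{1/4}}\ \max_{s\le T}\ \frac1T\Big|\sum_{t=0}^{s-1}\phi_r\circ S^t\Big|\longrightarrow0\qquad\text{a.s.}
\]
\end{theorem}

We use either of the following conditions. The second allows much longer blocks.
\begin{itemize}
\item[(S)] The sequence is strongly mixing and $\ell_T\le(\log\log T)^{1/2}$.
\item[(R)] The sequence is absolutely regular and $\ell_T\le T^{1/3}$.
\end{itemize}

\begin{theorem}\label{null}
Let $Z_t=X_t$, where $X$ is stationary and ergodic with law $P$. Fix $\delta>0$ and put
\[
\Delta_i=\max_{B\in\mathcal B_\ell}|\hat\mu_i(B)-\Pr(Y_1\in B)|,\qquad e_i=1-\hat\mu_i(\bar B(u_P,\delta)).
\]
\begin{itemize}
\item[(a)] $Ee_1\to0$. If $\liminf h/T>0$, then $\max_{i\le K}e_i\to0$ a.s.
\item[(b)] If $\liminf h/T>0$ and (S) or (R) holds, then $\max_{i\le K}\Delta_i\to0$ a.s.
\item[(c)] If $\alpha(l)=O(l^{-\gamma})$ for some $\gamma>0$ and $\ell\le\sqrt h$, then
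\[
\Pr(\Delta_1>1/8\text{ or }e_1>1/30)=O\big((\ell+1)^{2\ell}h^{-\gamma}\big).
\]
\item[(d)] Write $w_P(\ell,h)=EW_2$. There is an absolute constant $C$ such that, for every $\ell$,
\[
\sum_{h\ge4\ell}\frac{w_P(\ell,h)}h\le C(\ell+1)^{2\ell}.
\]
\end{itemize}
\end{theorem}

\section{Detection of Change-points}

\subsection{Algorithm}

The inputs are a minimum segment size $m_T$ and a block length $\ell_T$. Put $h=\lfloor m_T/4\rfloor$.
\begin{enumerate}
\item Mark each $i\in\{2,\dots,K-1\}$ with $W_i>1/16$.
\item Let $\hat k$ be the number of maximal runs of consecutive marked indices.
\item If the $j$th run starts at $i$, let $\hat u$ and $\hat v$ be the means of $\Phi_t$ over $I'_{i-1}$ and $I'_{i+2}$. Let $\hat T_j$ be the smallest minimizer over $M\in I_i\cup I_{i+1}$ of
\begin{equation}\label{ls}
\sum_{(i-1)h<t\le M}\|\Phi_t-\hat u\|^2+\sum_{M<t\le(i+1)h}\|\Phi_t-\hat v\|^2 .
\end{equation}
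\end{enumerate}
We set $\hat T_j=T$ if $i+2>K$ or $j>\hat k$. Counting runs of exceedances is familiar from moving sum procedures (Eichinger and Kirch, 2018), and Step 3 is the usual least squares refinement. No resampling is involved.

\subsection{Consistency}

\begin{assumption}\label{ass}
Let $\PP$ be a finite set of stationary ergodic laws on $\mathrm A^{\mathbb Z}$ that does not depend on $T$. There are integers $k\ge0$ and $0=T_0<\dots<T_{k+1}=T$, which may depend on $T$, with $T_{j+1}-T_j\ge m_T$ for $0\le j\le k$. The segment $(Z_t)_{T_j<t\le T_{j+1}}$ is distributed as consecutive observations from a law $P_j\in\PP$, and $P_{j-1}\ne P_j$ for $1\le j\le k$.
\end{assumption}

The algorithm uses neither $\PP$ nor its size. The dependence between segments is arbitrary, and $P_{j-1}$ and $P_j$ may have the same one-dimensional marginal. Almost sure statements require a link between different sample sizes. We call the model \emph{pathwise} if there are finitely many stationary sequences on one probability space, with laws in $\PP$, such that for every $T$ each segment coincides with one of them at the same time indices.

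By consistency we mean
\begin{equation}\label{cons}
\Pr(\hat k=k)\to1\qquad\text{and}\qquad
\lim_{s\to\infty}\limsup_{T\to\infty}\max_{1\le j\le k}\Pr(|\hat T_j-T_j|>s)=0 ,
\end{equation}
where an empty maximum is zero.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold with $m_T=aT$, $a>0$, and let each law in $\PP$ satisfy (S) or (R). Then (\ref{cons}) holds. If the model is pathwise, then almost surely $\hat k=k$ for all large $T$ and $\max_j|\hat T_j-T_j|/T\to0$.
\end{theorem}

The next theorem uses no mixing, and its inputs involve no knowledge of the data. We call $\sum_{T\in\mathcal E}1/T$ the \emph{logarithmic measure} of a set $\mathcal E\subset\mathbb N$.

\begin{theorem}\label{ergodic}
Let $\ell_T\le(\log\log T)^{1/2}$, and let Assumption \ref{ass} hold with $m_T=T/\ell_T$ and bounded $k$. There is a set $\mathcal E\subset\mathbb N$, depending only on $\PP$ and the algorithm, such that (\ref{cons}) holds as $T\to\infty$ outside $\mathcal E$, and
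\begin{equation}\label{thin}
\sum_{T\in\mathcal E,\ T\le N}\frac1T=O\big((\ell_N+1)^{2\ell_N+3}\big).
\end{equation}
\end{theorem}

Since $\ell_T\to\infty$, this covers segments of length at least $aT$ for every $a>0$ at once. The bound in (\ref{thin}) is $(\log N)^{o(1)}$, so $\mathcal E$ has logarithmic density zero. By slowing $\ell_T$, the bound can be made $O(\psi(N))$ for any prescribed $\psi(N)\uparrow\infty$.

When a mixing rate does hold, the same algorithm handles shorter segments and a growing number of changes.

\begin{theorem}\label{poly}
Let $\ell_T\le(\log\log T)^{1/2}$, and let Assumption \ref{ass} hold with $m_T=aT^b$, $a>0$. If every law in $\PP$ has $\alpha(l)=O(l^{-\gamma})$, where $\gamma>0$ and $1/(1+\gamma)<b\le1$, then (\ref{cons}) holds.
\end{theorem}

\subsection{Necessity of the Assumptions}

Let $\tilde k$ be any estimator, possibly randomized. Call it \emph{nearly consistent} for $(\PP,m_T)$ if the supremum of $\Pr(\tilde k\ne k)$ over the models in Assumption \ref{ass} tends to zero as $T\to\infty$ outside a set of finite logarithmic measure. That set may depend on $\PP$ and on the sequence $m_T$.

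\begin{theorem}\label{lower}
Let $\mathrm A=\{0,1\}$. In each of the following cases, no single estimator is nearly consistent for all the pairs $(\PP,m_T)$ described.
\begin{itemize}
\item[(i)] $m_T=T/8$, and $\PP$ is arbitrary.
\item[(ii)] $m_T=aT$ with arbitrary $a\in(0,1)$, and the laws in $\PP$ are absolutely regular.
\item[(iii)] $m_T=T^b/8$, and the laws in $\PP$ have $\beta(l)=O(l^{-\gamma})$. Here $\gamma>0$ and $0<b<1/(1+\gamma)$ are fixed.
\end{itemize}
Moreover, for any constants $\lambda_T=o(T)$, some stationary absolutely regular binary sequence satisfies $\limsup_T\Pr(V(\lfloor T/2\rfloor,T)>\lambda_T)>0$.
\end{theorem}

By (i) and (ii), neither mixing nor the knowledge of $a$ can be removed from Theorem \ref{main}, and the bound (\ref{thin}) cannot be replaced by a constant. The last statement shows that thresholding the original Ball detection function at a deterministic level $o(T)$ cannot give Theorem \ref{main}.

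Under the mixing rate of Wang et al.\ (2018), Theorem \ref{poly} covers $b>1/(2+r)$. Their statement allows every $b>0$ and does not restrict the laws to a finite set. The sequences used to prove (iii) have the required mixing rate as a whole, and their changes are marginal. Hence, for a fixed $r$, the range $b<1/(2+r)$ is out of reach for any method. We do not treat the endpoint.

\section{Conclusion}

Applied to block summaries, the Ball detection function turns every fixed change in the law of a process into a signal that exceeds an absolute constant. Given a minimum segment proportion, strong mixing alone then suffices to count the changes. For merely ergodic segments, the obstruction found by Ryabko (2010) can be confined to a very thin set of sample sizes.

The results are asymptotic for fixed laws, and we have not studied finite-sample performance. The summaries require a fixed countable dense subset of $\mathrm A$, and not only the distances between observations. The blocks allowed by (S) grow very slowly. We do not know whether Theorem \ref{main} holds under strong mixing with the longer blocks allowed by (R).

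\appendix
\section{Appendix: Proofs}

The constant $C$ may change from line to line. We use the following standard facts; for (F4), see Bradley (2005).
\begin{itemize}
\item[(F1)] For ergodic $X$ and bounded $\phi$, Birkhoff's theorem gives $\max_{s\le T}|\sum_{t=0}^{s-1}(\phi\circ S^t-E\phi)|=o(T)$ a.s. Thus, for each $\epsilon>0$, the averages over subintervals of $[1,T]$ of length at least $\epsilon T$ converge uniformly to $E\phi$.
\item[(F2)] If $|U|,|U'|\le1$, $U$ is $\F_{-\infty}^t$-measurable and $U'$ is $\F_{t+l}^\infty$-measurable, then $|\mathrm{Cov}(U,U')|\le4\alpha(l)$ (Ibragimov's inequality).
\item[(F3)] The mean of $N$ martingale differences bounded by $1$ exceeds $\eta$ in absolute value with probability at most $2e^{-N\eta^2/2}$ (Azuma's inequality).
\item[(F4)] The coefficient $\beta(l)$ of countably many independent sequences, taken jointly, is at most the sum of their coefficients. For a stationary Markov chain, $\beta(l)$ can be computed from the states at times $0$ and $l$ alone.
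\end{itemize}

\subsection{Proof of Lemma \ref{cluster}}

Write $B_{xy}=\bar B(x,\rho(x,y))$. For independent $x,y,z$ with law $\mu$, symmetry gives $\Pr(\rho(x,z)\le\rho(x,y))\ge1/2$. That is, $\iint\mu(B_{xy})\,\mu(dx)\mu(dy)\ge1/2$.

If $x,y\in\bar B(u,\delta)$, then $B_{xy}\subset\bar B(u,3\delta)$, which misses $\bar B(v,\delta)$. Hence $\iint\nu(B_{xy})\,\mu(dx)\mu(dy)\le3/30$. By Jensen's inequality,
\[
\iint[\mu-\nu]^2(B_{xy})\,\mu(dx)\mu(dy)\ge(2/5)^2 .
\]
The same bound holds with $\nu\otimes\nu$ in place of $\mu\otimes\mu$. Since $\omega\otimes\omega\ge\frac14(\mu\otimes\mu+\nu\otimes\nu)$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{ulln}}

We average each $\phi_r$ over a scale at which its past and future averages nearly agree. Strong mixing forces these averages to tend to zero almost surely.

\emph{Step 1: choice of scale.} Put $A_L\phi=L^{-1}\sum_{t=0}^{L-1}\phi\circ S^t$. Stationarity and the parallelogram identity give
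\[
E\big(A_L\phi-A_L\phi\circ S^{-L}\big)^2=4E(A_L\phi)^2-4E(A_{2L}\phi)^2 .
\]
Take $\phi=\phi_r$ and sum over $L=2^j$, $r^3\le j<2r^3$. The sum telescopes and is at most $4$. So for one of these values, say $L_r$, the left side is at most $4/r^3$. Put
\[
g_r=A_{L_r}\phi_r,\qquad g_r^-=g_r\circ S^{-L_r-2r}.
\]
Then $g_r$ is $\F_1^\infty$-measurable and $g_r^-$ is $\F_{-\infty}^{-r}$-measurable. A shift by $2r$ changes $g_r$ by at most $4r/L_r$, so
\begin{equation}\label{summable}
\sum_rE|g_r-g_r^-|\le\sum_r\big(2r^{-3/2}+4r2^{-r^3}\big)<\infty .
\end{equation}
Since $Eg_r=0$, (F2) also gives
\begin{equation}\label{ltwo}
Eg_r^2\le4\alpha(r)+E|g_r-g_r^-|\longrightarrow0 .
\end{equation}

\emph{Step 2: $g_r\to0$ almost surely.} For $c\in(0,1)$, let $H_r=\{|g_r|>c\}$ and $H_r^-=\{|g_r^-|>c\}$. We have
\[
\int_0^1\Pr(H_r\triangle H_r^-)\,dc=E\big||g_r|-|g_r^-|\big| .
\]
By (\ref{summable}), for almost every $c$,
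\[
d_u:=\sum_{r\ge u}\Pr(H_r\triangle H_r^-)\longrightarrow0\qquad(u\to\infty).
\]
Fix such a $c$. For $v\ge u$, put $H=\bigcup_{r=u}^vH_r$, $H^-=\bigcup_{r=u}^vH_r^-$ and $p_{u,v}=\Pr(H)$. Then $\Pr(H\cap H^-)\ge p_{u,v}-d_u$ and $\Pr(H^-)\le p_{u,v}+d_u$. Since $H\in\F_1^\infty$ and $H^-\in\F_{-\infty}^{-u}$,
\begin{equation}\label{gap}
p_{u,v}(1-p_{u,v})\le\alpha(u)+2d_u\qquad\text{for all }v\ge u .
\end{equation}

Take $u$ so large that the right side is below $2/9$ and, by (\ref{ltwo}), $\Pr(H_r)<1/3$ for all $r\ge u$. The sequence $(p_{u,v})_{v\ge u}$ starts below $1/3$ and has increments below $1/3$. By (\ref{gap}) it avoids $[1/3,2/3]$. It therefore stays below $1/3$, and (\ref{gap}) yields
\[
\Pr\Big(\bigcup_{r\ge u}H_r\Big)\le\tfrac32\big(\alpha(u)+2d_u\big)\longrightarrow0 .
\]
Thus $\limsup_r|g_r|\le c$ a.s. Let $c\downarrow0$ along such values.

\emph{Step 3: return to $\phi_r$.} This is the domination argument of Breiman (1957). Put $G_u=\sup_{r\ge u}|g_r|$. By Step 2 and bounded convergence, $EG_u\to0$. For every $s$,
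\[
\Big|\sum_{t=0}^{s-1}(\phi_r-g_r)\circ S^t\Big|\le2L_r ,
\]
and $L_r\le2^{2(\log T)^{3/4}}=o(T)$ for $r\le(\log T)^{1/4}$. So the part of the maximum in the theorem with $r\ge u$ is at most $A_TG_u+o(1)$, which tends to $EG_u$ a.s. The finitely many terms with $r<u$ tend to zero by (F1). Let $u\to\infty$. \qed

\subsection{Proof of Theorem \ref{null}}

\emph{(a)} Write $Y_t^{(\ell)}$ to show the block length. Birkhoff's theorem applies to each coordinate, and the $r$th coordinate is bounded by $2^{-r}$. Hence $Y_1^{(\ell)}\to u_P$ a.s.\ as $\ell\to\infty$, and $Ee_1=\Pr(\|Y_1^{(\ell)}-u_P\|>\delta)\to0$.

Let $J_L=\{\sup_{\ell\ge L}\|Y_1^{(\ell)}-u_P\|>\delta\}$, so that $\Pr(J_L)\to0$. Once $\ell_T\ge L$, the number $e_i$ is at most the average of $I(J_L)\circ S^{t-1}$ over $t\in I_i'$. By (F1), $\limsup_T\max_ie_i\le\Pr(J_L)$ a.s. Let $L\to\infty$.

\medskip
\emph{(b) under (S).} List the triples $(\ell,x,y)$ with $x,y\in\mathcal Y_\ell$ in order of increasing $\ell$. The position $r$ of such a triple satisfies $2\ell-1\le r\le\ell(\ell+1)^{2\ell}$. Let $\phi_r$ be the centred indicator of $\{Y_1^{(\ell)}\in\bar B(x,\|x-y\|)\}$. It is $\F_1^r$-measurable. For $\ell=\ell_T$ we have $\log r=o(\log\log T)$, so $r\le(\log T)^{1/4}$ for large $T$. A sum over $I_i'$ is a difference of two partial sums, and $\liminf n/T>0$. The claim follows from Theorem \ref{ulln}.

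\medskip
\emph{(b) under (R).} Fix an integer $g\ge1$. Let $\zeta$ be the essential supremum of $|\Pr(H\mid\F_{-\infty}^{1-g})-\Pr(H)|$ over $H\in\F_1^\infty$. We claim that $E\zeta\le\beta(g)$. The maximum over finitely many events is at most $\sum_j|\Pr(H_j\mid\F_{-\infty}^{1-g})-\Pr(H_j)|$, where the $H_j$ are the atoms they generate. Partitioning according to the signs of these differences shows that the sum has mean at most $\beta(g)$. Since $\zeta$ is an increasing limit of such maxima, the claim follows.

For $B\in\mathcal B_\ell$, put $\xi_t=I(Y_t\in B)-\Pr(Y_t\in B\mid\F_{-\infty}^{t-g})$. Almost surely, for all $\ell$, $B$ and $t$,
\[
|I(Y_t\in B)-\Pr(Y_1\in B)-\xi_t|\le\zeta\circ S^{t-1}.
\]
Along each residue class modulo $d=2\ell+g$, the $\xi_t$ are martingale differences bounded by $1$. Fix $\eta>0$. By (F3), the probability that $|n^{-1}\sum_{t\in I_i'}\xi_t|>\eta$ for some $i$ and $B$ is at most
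\[
2Kd(\ell+1)^{2\ell}\exp\big(-\lfloor n/d\rfloor\eta^2/2\big)\le\exp\big(CT^{1/3}\log T-T^{2/3}/C\big).
\]
This is summable in $T$. The Borel--Cantelli lemma and (F1) give $\limsup_T\max_i\Delta_i\le\eta+\beta(g)$ a.s. Let $\eta\to0$ and $g\to\infty$.

\medskip
\emph{(c)} This is a standard moment computation. For any set $B$, put $\xi_t=I(Y_t\in B)-\Pr(Y_1\in B)$. Fix an even integer $p\ge4\gamma$. For $(t_1,\dots,t_p)\in(I_1')^p$, let $G=\max_u\min_{v\ne u}|t_u-t_v|$. If $G>4\ell$, applying (F2) on both sides of the most isolated index gives
\[
|E\xi_{t_1}\cdots\xi_{t_p}|\le8\alpha(G-2\ell)\le CG^{-\gamma}.
\]
Joining each index to a nearest neighbour produces a graph with at most $p/2$ components. Hence, for $g\ge1$, the fraction of tuples with $G\le g$ is at most $C(g/n)^{p/2}$. Grouping $G$ dyadically,
\[
E\Big(\frac1n\sum_{t\in I_1'}\xi_t\Big)^p\le C(\ell/n)^{p/2}+C\sum_{j\ge0:\,2^j\le2n}(2^j/n)^{p/2}2^{-j\gamma}\le Ch^{-\gamma},
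\]
with $C$ independent of $B$. Apply Markov's inequality to each $B\in\mathcal B_\ell$ and to $\bar B(u_P,\delta)$. For the latter, note that $Ee_1\le1/60$ for large $T$ by (a).

\medskip
\emph{(d)} We have $W_2\le\sum_{B\in\mathcal B_\ell}(\hat\mu_1(B)-\hat\mu_3(B))^2$. Fix $\ell$ and $B$, and let $\sigma$ be the spectral measure of the stationary sequence $I(Y_t\in B)$. It has mass at most one and does not depend on $h$. Since $n\ge h/2$,
\[
E(\hat\mu_1(B)-\hat\mu_3(B))^2=\int_{-\pi}^{\pi}4\sin^2(hx)\,\frac{\sin^2(nx/2)}{n^2\sin^2(x/2)}\,\sigma(dx)
\le C\int_{-\pi}^{\pi}\min\{(hx)^2,(hx)^{-2}\}\,\sigma(dx),
\]
where both integrands are zero at $x=0$. Splitting the sum at $h=1/|x|$ shows that
\[
\sum_{h\ge1}h^{-1}\min\{(hx)^2,(hx)^{-2}\}\le3\qquad\text{for all }x.
\]
Summing over $h$ and then over $B$ proves (d). \qed

\subsection{Proofs of Theorems \ref{main}--\ref{poly}}

Choose $\kappa>0$ with $\|u_P-u_Q\|\ge\kappa$ for all distinct $P,Q\in\PP$, and put $\delta=\kappa/5$. Let $i_j=\lceil T_j/h\rceil$ be the index of the cell containing $T_j$. Every segment has length at least $4h$, so
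\[
i_1\ge4,\qquad i_{j+1}\ge i_j+4,\qquad K\ge i_k+3 .
\]
Call the other cells \emph{clean}. Consecutive clean cells lie in one segment. For a clean cell, define $\Delta_i$ and $e_i$ using the law of its segment. They are distributed as $\Delta_1$ and $e_1$ in Theorem \ref{null}. Call the cell \emph{good} if $\Delta_i\le1/8$ and $e_i\le1/30$.

Let $\Omega_T$ be the event that every $i_j$ is marked and every marked index is within distance one of some $i_j$. On $\Omega_T$, the marked indices in $\{i_j-1,i_j,i_j+1\}$ form one run, and different triples are separated by an unmarked index. Hence $\hat k=k$ on $\Omega_T$. We use two observations.
\begin{itemize}
\item If $e_{i_j-1}\le1/30$ and $e_{i_j+1}\le1/30$, then $i_j$ is marked, by Lemma \ref{cluster}.
\item If $|i-i_j|\ge2$ for all $j$, then cells $i-1,i,i+1$ lie in one segment, and $W_i\le(\Delta_{i-1}+\Delta_{i+1})^2$.
\end{itemize}
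In particular, $\Omega_T$ occurs whenever all clean cells are good.

\medskip
\emph{The number in Theorem \ref{main}.} The number of cells is bounded. By Theorem \ref{null}(a),(b), each clean cell is good with probability tending to one, so $\Pr(\Omega_T)\to1$. In the pathwise model, apply the same statements to each of the finitely many underlying sequences. Then $\Omega_T$ occurs for all large $T$, almost surely.

\medskip
\emph{The number in Theorem \ref{ergodic}.} By Theorem \ref{null}(a), Markov's inequality and the boundedness of $k$, all the $i_j$ are marked with probability tending to one. Here $h=\lfloor T/(4\ell)\rfloor$, so $K\le8\ell$. By Markov's inequality, the probability of a mark at distance two or more from every $i_j$ is at most
\[
p_T:=128\,\ell_T\sum_{P\in\PP}w_P(\ell_T,h_T).
\]
We ignore the finitely many $T$ with $h<4\ell$. For given $\ell$ and $h$, the corresponding values of $T$ lie in $[4\ell h,4\ell(h+1))$, so their reciprocals sum to at most $1/h$. By Theorem \ref{null}(d),
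\[
\sum_{T\le N}\frac{p_T}T\le C\sum_{\ell\le\ell_N}\ell(\ell+1)^{2\ell}\le C(\ell_N+1)^{2\ell_N+2}.
\]
The set $\mathcal E=\{T:p_T>1/\ell_T\}$ therefore satisfies (\ref{thin}). Outside it $p_T\to0$, and so $\Pr(\Omega_T)\to1$.

\medskip
\emph{The number in Theorem \ref{poly}.} By Theorem \ref{null}(c), the probability that some clean cell is not good is at most
\[
C(\ell+1)^{2\ell}\,Th^{-1-\gamma}=T^{1-b(1+\gamma)+o(1)}\longrightarrow0 .
\]

\medskip
\emph{The locations.} Fix $j$, and write $P=P_{j-1}$ and $Q=P_j$. On $\Omega_T$ the $j$th run starts at some $i\in\{i_j-1,i_j\}$. Thus $T_j\in I_i\cup I_{i+1}$, and the cells $i-1$ and $i+2$ lie in the segments just before and just after $T_j$. For $s\le2h$, let $\bar\Phi_s^-$ and $\bar\Phi_s^+$ be the means of $\Phi_t$ over $(T_j-s,T_j]$ and $(T_j,T_j+s]$. Suppose that
\begin{equation}\label{close}
\|\hat u-u_P\|,\ \ \|\hat v-u_Q\|,\ \ \max_{s_0\le s\le2h}\|\bar\Phi_s^--u_P\|,\ \ \max_{s_0\le s\le2h}\|\bar\Phi_s^+-u_Q\|\ <\ \kappa/4 .
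\end{equation}
For $s\ge s_0$, the value of (\ref{ls}) at a candidate $T_j+s$ minus its value at $T_j$ is
\[
s\big(\|\bar\Phi_s^+-\hat u\|^2-\|\bar\Phi_s^+-\hat v\|^2\big)>0,
\]
since the first norm exceeds $\kappa/2$ and the second is below $\kappa/2$. The same argument applies at $T_j-s$. Hence $|\hat T_j-T_j|<s_0$.

It remains to verify (\ref{close}). For a stationary ergodic $X$ with law $P$, let $\Phi_t^\infty=(2^{-r}f_r(X_t,X_{t+1},\dots))_{r\ge1}$. By Birkhoff's theorem, its means over $(0,s]$ and over $(-s,0]$ tend to $u_P$ a.s., and likewise for $Q$. Deleting the coordinates $r>\ell$ changes these means by at most $2^{-\ell}$.

On $\Omega_T$, each of $\hat u$ and $\hat v$ is one of two means taken within deterministic clean cells. The means $\bar\Phi_s^+$ depend only on the segment after $T_j$. These terms are therefore controlled by the preceding paragraph.

For $\bar\Phi_s^-$, set the $r$th coordinate of $\Phi_t$ to zero whenever $t+r-1>T_j$. This changes the mean by at most $s^{-1}\sum_r(r-1)2^{-r}=1/s$. The modified means depend only on the segment before $T_j$. They have the same joint law as the similarly modified backward means of $X$, and the latter are within $2^{-\ell}+1/s$ of the backward means of $\Phi_t^\infty$.

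It follows that the probability that $\Omega_T$ holds and (\ref{close}) fails tends to zero as $T\to\infty$ and then $s_0\to\infty$. The convergence is uniform in $j$ because $\PP$ is finite. This proves (\ref{cons}) in all three theorems.

In the pathwise case of Theorem \ref{main}, fix $\epsilon>0$ and apply (F1) to each coordinate of $\Phi_t^\infty$ for each underlying sequence. Almost surely, for all large $T$, (\ref{close}) holds for every $j$ with $s_0=\epsilon T$. This gives the last assertion. \qed

\subsection{Proof of Theorem \ref{lower}}

Suppose that $\tilde k$ is nearly consistent throughout one of the three cases. We construct a stationary sequence on which it fails.

Let $(U_t)$ be i.i.d.\ uniform on $[0,1]$, and let $(\varepsilon_{r,t})_t$, $r\ge1$, be stationary Markov chains on $\{0,1\}$, all independent. Chain $r$ moves from $0$ to $1$ with probability $1/N_r$ and from $1$ to $0$ with probability $q_r/N_r$, where
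\[
q_r=1\ \text{ in (i)},\qquad q_r=2^r\ \text{ in (ii)},\qquad q_r=N_r^{1-b}\ \text{ in (iii)}.
\]
Put
\[
X_t=I\Big(U_t\le\tfrac14+\sum_{r\ge1}\delta_r\varepsilon_{r,t}\Big),\qquad
\delta_1=\tfrac14,\quad\delta_{r+1}=\min\{\delta_r/2,\ 10^{-5}/N_r\}.
\]
The integers $N_r>\max\{2N_{r-1},1+q_r\}$, with $N_0=1$, are chosen inductively below.

\medskip
\emph{The sequence $X$ is in the required class.} A countable independent product of systems that are mixing in the ergodic-theoretic sense is mixing, so $X$ is stationary and ergodic. A stationary two-state chain has $\beta(l)=4|\mathrm{Cov}(\varepsilon_{r,0},\varepsilon_{r,l})|$. By (F4), $X$ therefore satisfies
\begin{equation}\label{beta}
\beta(l)\le\sum_{r\ge1}\frac4{q_r}\exp(-lq_r/N_r).
\end{equation}
In (ii) this tends to zero by dominated convergence. In (iii), the inequality $e^{-x}\le Cx^{-\gamma}$ bounds it by $Cl^{-\gamma}\sum_rN_r^{b(1+\gamma)-1}=O(l^{-\gamma})$.

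\medskip
\emph{One excursion.} Write $N=N_r$ and $q=q_r$, and let $N\le T\le2N$. Call a pair of integers $(T_1,T_2)$ admissible if
\[
T/8\le T_1\le T/4,\qquad T/(8q)\le T_2-T_1\le T/(4q).
\]
There are at least $(N/8-1)(N/(8q)-1)$ admissible pairs. For each, the probability that $\varepsilon_{r,t}=I(T_1<t\le T_2)$ for all $1\le t\le T$ is at least
\[
\frac12\cdot\frac1N\cdot\frac qN\Big(1-\frac1N\Big)^{2N}\Big(1-\frac qN\Big)^{N/(2q)}.
\]
For fixed $r$ we have $N/q\to\infty$ as $N\to\infty$, so the product of the two bounds tends to $e^{-5/2}/128>1/2000$. Thus, for large $N$, chain $r$ follows one of these paths with probability at least $1/2000$.

\medskip
\emph{Choice of $N_r$.} Suppose $N_1,\dots,N_{r-1}$ are fixed, and hence so are $\delta_1,\dots,\delta_r$. For $e=0,1$, put
\[
X_t^{r,e}=I\Big(U_t\le\tfrac14+\sum_{i<r}\delta_i\varepsilon_{i,t}+\delta_re\Big).
\]
These two stationary sequences do not depend on $N_r$, and their means differ by $\delta_r$. Their joint coefficients $\beta(l)$ decay geometrically, by the argument for (\ref{beta}).

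Consider the spliced sample that equals $X^{r,1}$ on $(T_1,T_2]$ and $X^{r,0}$ elsewhere. For an admissible pair it has two change-points, and its segments have length at least $T/(8q_r)$. This bound equals $T/8$ in (i), equals $2^{-r-3}T$ in (ii), and is at least $T^b/8$ in (iii). So near consistency applies to it.

A set of finite logarithmic measure has only $o(N)$ points in $[N,2N]$. We may therefore take $N_r$ so large that the excursion bound holds and, for at least half of the $T\in[N_r,2N_r]$,
\begin{equation}\label{power}
\Pr(\tilde k\ne0)\ge1/2\quad\text{on the spliced sample, for every admissible pair.}
\end{equation}

\medskip
\emph{Failure on $X$.} Deleting the terms with index above $r$ from the definition of $X$ alters $(X_1,\dots,X_{2N_r})$ with probability at most $2N_r\sum_{i>r}\delta_i\le4\cdot10^{-5}$. Conditionally on chain $r$ following an admissible path, the truncated sequence has the law of the spliced sample. For every $T$ satisfying (\ref{power}), the estimator applied to $X$ therefore has
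\[
\Pr(\tilde k\ne0)\ge\frac1{4000}-4\cdot10^{-5}>10^{-4}.
\]
At each stage $r$ these sample sizes have logarithmic measure at least $1/4$, and the stages are disjoint. Since $X$ has no change-point, this contradicts near consistency.

\medskip
\emph{The last assertion.} Take $\tilde k=I(V(\lfloor T/2\rfloor,T)>\lambda_T)$ and $q_r=2^r$. The construction uses the estimator only through (\ref{power}), so it suffices to check that property. For laws $\mu,\nu$ on $\{0,1\}$,
\[
D_\theta(\mu,\nu)=\big(\omega\{0\}^2+\omega\{1\}^2\big)\big(\mu\{1\}-\nu\{1\}\big)^2\ge\tfrac12\big(\mu\{1\}-\nu\{1\}\big)^2 .
\]
An admissible pair has $T_2\le T/2$. By (F1), the means of the two halves of the spliced sample differ by at least $\delta_r/(4q_r)-o(1)$ a.s., uniformly over admissible pairs. So for fixed $r$, the ratio $V(\lfloor T/2\rfloor,T)/T$ is eventually bounded below by a positive constant. Since $\lambda_T=o(T)$, property (\ref{power}) holds for all large $T$. \qed

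\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys} 2, 107--144.
\item Breiman, L. (1957). The individual ergodic theorem of information theory. \emph{Annals of Mathematical Statistics} 28, 809--811.
\item Dubey, P. and Zheng, M. (2023). Change point inference for non-Euclidean data sequences using distance profiles. arXiv:2311.16025.
\item Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. \emph{Bernoulli} 24, 526--564.
\item Jones, R. L., Ostrovskii, I. V. and Rosenblatt, J. M. (1996). Square functions in ergodic theory. \emph{Ergodic Theory and Dynamical Systems} 16, 267--305.
\item Khaleghi, A. and Ryabko, D. (2014). Asymptotically consistent estimation of the number of change points in highly dependent time series. \emph{Proceedings of the 31st International Conference on Machine Learning}.
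\item Khaleghi, A. and Ryabko, D. (2016). Nonparametric multiple change point estimation in highly dependent time series. \emph{Theoretical Computer Science} 620, 119--133.
\item Marton, K. and Shields, P. C. (1994). Entropy and the consistent estimation of joint distributions. \emph{Annals of Probability} 22, 960--977.
\item Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{Journal of the American Statistical Association} 109, 334--345.
\item McGonigle, E. T. and Cho, H. (2025). Nonparametric data segmentation in multivariate time series via joint characteristic functions. \emph{Biometrika} 112.
\item Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. \emph{Statistics and Probability Letters} 17, 169--172.
\item Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball divergence: nonparametric two sample test. \emph{Annals of Statistics} 46, 1109--1137.
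\item Ryabko, D. (2010). Discrimination between B-processes is impossible. \emph{Journal of Theoretical Probability} 23, 565--575.
\item Ryabko, D. and Ryabko, B. (2010). Nonparametric statistical inference for ergodic processes. \emph{IEEE Transactions on Information Theory} 56, 1430--1435.
\item Wang, X., Zhang, Q., Pan, W., Chen, X. and Zhang, H. (2018). Hierarchical change-point detection for multivariate time series via a Ball detection function. arXiv:1808.01544.
\item Zhang, Y., Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.
\end{list}

\end{document}
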